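# Sharp and Linear Regret Bounds for Multilabel Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider rank loss minimization in multilabel classification with $m$ labels. Dembczyński, Kotłowski and Hüllermeier bounded the rank regret by the square root of the regret of a univariate exponential or logistic loss, times a constant that grows with $m$. We improve this theorem in three steps. First, we determine the exact worst-case bound for these two losses. Second, we give a bounded convex univariate loss whose constant, for the normalized rank loss, does not depend on $m$. Third, we give a convex loss on $m$ scores, computable by one sort, whose regret bounds the rank regret *linearly and with constant one*. This last loss couples the scores, and we prove that coupling is necessary for $m\ge4$: a reduction to $d$ independent one-dimensional convex problems can beat the square root if and only if $d\ge\binom m2$.

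## 1. Introduction

In *multilabel classification* (MLC), each instance has a set of relevant labels. A predictor is often asked to sort the labels by relevance. Its output is then judged by the *rank loss*, a weighted count of the pairs in which an irrelevant label is placed above a relevant one.

Since this loss is discontinuous, learning algorithms replace it by a convex surrogate. Gao & Zhou (2011), building on Duchi et al. (2010), proved that the usual pairwise surrogates are inconsistent. Dembczyński et al. (2012) then proved that weighted *univariate* exponential and logistic losses are consistent, and they quantified this by a regret bound.

Their bound loses in two places. Its constant grows with the number of labels, even if the rank loss is normalized to $[0,1]$. Its square root turns a surrogate regret of order $n^{-1/2}$ into a rank regret of order $n^{-1/4}$. Wu et al. (2021) obtained generalization bounds with a better dependence on the number of labels, but for an inconsistent loss. General constructions of surrogates with linear bounds are also known (Nowak-Vila et al., 2020; Frongillo & Waggoner, 2021; Cao et al., 2025), but for deterministic predictions their constants depend on the size of the problem.

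In this paper, we remove both defects while still learning one score per label and predicting by sorting. We first find the best possible bound for the exponential and logistic losses, which shows that further progress requires a different loss. A new univariate loss then removes the dependence on the number of labels. A penalty on the sorted scores removes the square root as well. Finally, we show that with four or more labels no convex univariate loss, smooth or not, can avoid the square root.

Section 2 fixes the setting. Section 3 contains the main results, and Section 4 compares them with earlier work. Section 5 derives a finite-sample guarantee, and Section 6 concludes.

## 2. Multilabel Classification

This section introduces the notation and writes the rank regret in a form that is linear in the ranks.

Let $\mathcal X$ be an instance space, let $m\ge2$, and let $(X,\boldsymbol Y)$ have distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,1\}^m$. A classifier is a measurable map $\boldsymbol h:\mathcal X\to\mathbb R^m$. It ranks the labels by decreasing score.

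### 2.1. Loss, Risk and Regret

For a loss $\ell$, the *risk* is $L_\ell(\boldsymbol h,P)=\mathbb E\,\ell(\boldsymbol Y,\boldsymbol h(X))$. Its infimum over classifiers is the *Bayes risk* $L^*_\ell(P)$, and the *regret* is
$$\mathrm{Reg}_\ell(\boldsymbol h,P)=L_\ell(\boldsymbol h,P)-L^*_\ell(P).$$
The same quantities conditioned on $X=x$ are written $L_\ell(\boldsymbol h,P\,|\,x)$, and so on. For the losses below, the Bayes risk is obtained by minimizing for each $x$ separately, so the regret is the expectation of the conditional regret. We omit $x$ when it is fixed.

### 2.2. Rank Loss

Given weights $w(\boldsymbol y)\ge0$, the rank loss is
$$\ell_{\rm rnk}(\boldsymbol y,\boldsymbol h)=w(\boldsymbol y)\sum_{(i,j):\,y_i>y_j}\Big([\![h_i<h_j]\!]+\tfrac12[\![h_i=h_j]\!]\Big).$$
With $s_{\boldsymbol y}=\sum_iy_i$, put
$$b(\boldsymbol y)=w(\boldsymbol y)\,s_{\boldsymbol y}(m-s_{\boldsymbol y}),\qquad B=\max_{\boldsymbol y}b(\boldsymbol y).$$
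Thus $B$ is the largest value of the rank loss, and we assume $B>0$. The *normalized* rank loss has $w(\boldsymbol y)=1/(s_{\boldsymbol y}(m-s_{\boldsymbol y}))$, with weight zero on the two constant labelings. In this case $B=1$.

Let $\boldsymbol\Delta=\mathbb E[w(\boldsymbol Y)\boldsymbol Y\,|\,x]$ and $W=\mathbb E[w(\boldsymbol Y)\,|\,x]$, and define
$$\sigma(\boldsymbol z)=\tfrac12\sum_{i<j}|z_i-z_j|.$$
The pair $\{i,j\}$ contributes $\frac12w(\boldsymbol y)\big(|y_i-y_j|-(y_i-y_j)\operatorname{sign}(h_i-h_j)\big)$ to the rank loss. Taking expectations shows that $\boldsymbol h=\boldsymbol\Delta$ is optimal, and that
$$L^*_{\rm rnk}(P\,|\,x)=\tfrac12\mathbb E[b(\boldsymbol Y)\,|\,x]-\sigma(\boldsymbol\Delta),\tag{1}$$
$$\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P\,|\,x)=\sum_{(i,j):\,\Delta_i>\Delta_j}(\Delta_i-\Delta_j)\Big([\![h_i<h_j]\!]+\tfrac12[\![h_i=h_j]\!]\Big).\tag{2}$$
Equation (2) is Lemma 3.1 of Dembczyński et al. (2012).

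Let $\rho_k=k-\frac{m+1}2$ for $k=1,\dots,m$. A *rank vector* is a permutation $\boldsymbol r$ of $\boldsymbol\rho$. It is *compatible* with $\boldsymbol h$ if $r_i<r_j$ implies $h_i\le h_j$. Since $r_i=\frac12\sum_j\operatorname{sign}(r_i-r_j)$, we have
$$\langle\boldsymbol z,\boldsymbol r\rangle=\tfrac12\sum_{i<j}(z_i-z_j)\operatorname{sign}(r_i-r_j)\le\sigma(\boldsymbol z),$$
with equality if $\boldsymbol r$ is compatible with $\boldsymbol z$. Breaking the ties of $\boldsymbol h$ uniformly at random leaves (2) unchanged in expectation. Hence some $\boldsymbol r$ compatible with $\boldsymbol h$ satisfies
$$\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P\,|\,x)\le\sigma(\boldsymbol\Delta)-\langle\boldsymbol\Delta,\boldsymbol r\rangle,\tag{3}$$
and equality holds if $\boldsymbol h$ has no ties.

We also use the centered labels
$$\boldsymbol u(\boldsymbol y)=w(\boldsymbol y)(m\boldsymbol y-s_{\boldsymbol y}\boldsymbol 1),\qquad\boldsymbol\mu=\mathbb E[\boldsymbol u(\boldsymbol Y)\,|\,x].$$
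Note that $\mu_i-\mu_j=m(\Delta_i-\Delta_j)$. Since $\|\boldsymbol u(\boldsymbol y)\|_1=2b(\boldsymbol y)$, both $\boldsymbol u(\boldsymbol y)$ and $\boldsymbol\mu$ lie in the convex, permutation-invariant set
$$Z=\Big\{\boldsymbol z:\ \sum_iz_i=0,\ \|\boldsymbol z\|_1\le2B\Big\}.$$

## 3. Main Results

The upper bounds rest on two auxiliary results about rank vectors. Section 3.1 identifies the worst case for the exponential and logistic losses. Section 3.2 shows that averaging over misordered labels lowers $\sigma$ by at least half the rank regret, which is the source of the linear bound. The regret bounds follow in Section 3.3, and Section 3.4 establishes the limit of univariate losses.

### 3.1. Reversing Tied Scores Is the Worst Case

**Lemma 3.1.** *Let $\gamma$ be an even convex $C^2$ function with $\gamma(0)=0$, and let $\gamma''$ be nonincreasing on $[0,\infty)$. Let $\boldsymbol r,\boldsymbol r'$ be rank vectors, with $\boldsymbol r$ compatible with $\boldsymbol v\in\mathbb R^m$. Then, for all $\lambda>0$,*
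$$\sum_i\Big(\gamma\big(v_i+\tfrac\lambda2(r_i'-r_i)\big)-\gamma(v_i)\Big)\le\sum_k\gamma(\lambda\rho_k).$$

Equality holds for $\boldsymbol v=\boldsymbol 0$ and $\boldsymbol r'=-\boldsymbol r$.

*Proof.* By rescaling $\boldsymbol v$ and the argument of $\gamma$, we may take $\lambda=2$. By relabeling, we may take $\boldsymbol r=\boldsymbol\rho$. Choose a nondecreasing $V:\mathbb R\to\mathbb R$ with $V(\rho_i)=v_i$, and put $\xi(t)=t+V(t)$.

For $t\notin\{\rho_1,\dots,\rho_m\}$, consider the labels that cross $t$ upwards and downwards:
$$U_t=\{i:\rho_i<t<r_i'\},\qquad D_t=\{i:r_i'<t<\rho_i\}.$$
The $i$-th term on the left-hand side equals $\int_{\rho_i}^{r_i'}\gamma'(v_i+t-\rho_i)\,dt$. We have $v_i\le V(t)$ on $U_t$ and $v_i\ge V(t)$ on $D_t$. As $\gamma'$ is nondecreasing, the left-hand side is at most
$$\int\Big(\sum_{i\in U_t}\gamma'(\xi(t)-\rho_i)-\sum_{i\in D_t}\gamma'(\xi(t)-\rho_i)\Big)dt.\tag{4}$$

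The vectors $\boldsymbol\rho$ and $\boldsymbol r'$ have equally many entries below $t$, so $|U_t|=|D_t|=:n$. This number is at most the number of ranks on either side of $t$, so $n\le|\{k:\rho_k>|t|\}|$. The integrand can only increase if we replace the ranks in $U_t$ by the $n$ smallest ranks and those in $D_t$ by the $n$ largest. The former are the negatives of the latter. For $a>0$, write
$$\Gamma_a(\xi)=\gamma'(\xi+a)-\gamma'(\xi-a)\ge0.$$
The integrand is then at most $\sum_{k:\rho_k>|t|}\Gamma_{\rho_k}(\xi(t))$, so (4) is at most
$$\sum_{k:\rho_k>0}\int_{-\rho_k}^{\rho_k}\Gamma_{\rho_k}(\xi(t))\,dt.$$

The function $\Gamma_a$ is even, and $\Gamma_a'(\xi)=\gamma''(\xi+a)-\gamma''(|\xi-a|)\le0$ for $\xi\ge0$. Each of its superlevel sets is therefore an interval $J$ centered at zero. Since $|\xi(t)-\xi(t')|\ge|t-t'|$, the set $\{t\in[-a,a]:\xi(t)\in J\}$ has length at most $\min\{2a,|J|\}=|J\cap[-a,a]|$. Integrating over the levels gives
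$$\int_{-a}^a\Gamma_a(\xi(t))\,dt\le\int_{-a}^a\Gamma_a(t)\,dt=2\gamma(2a).$$
Summing over $a=\rho_k>0$ proves the lemma. $\square$

### 3.2. Pooling Misordered Labels Recovers Half of the Regret

The next lemma uses isotonic regression (Barlow et al., 1972). Its factor two is the one found for tournaments by Balcan et al. (2008), as we explain in Section 4.

**Lemma 3.2.** *Let $\boldsymbol z,\boldsymbol h\in\mathbb R^m$, and let $\boldsymbol r$ be compatible with $\boldsymbol h$. There is an average $\bar{\boldsymbol z}$ of coordinate permutations of $\boldsymbol z$ such that*
$$\langle\bar{\boldsymbol z},\boldsymbol h\rangle\ge\langle\boldsymbol z,\boldsymbol h\rangle\qquad\text{and}\qquad2\sigma(\boldsymbol z)-2\sigma(\bar{\boldsymbol z})\ge\sigma(\boldsymbol z)-\langle\boldsymbol z,\boldsymbol r\rangle.$$

*Proof.* Relabel so that $\boldsymbol r=\boldsymbol\rho$ and $h_1\le\dots\le h_m$. Let $S_k=z_1+\dots+z_k$ for $0\le k\le m$. Let $\bar S$ be the greatest convex minorant of $S$, and put $\bar z_k=\bar S_k-\bar S_{k-1}$.

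The points where $\bar S=S$ include $0$ and $m$, and they cut the labels into consecutive blocks. The vector $\bar{\boldsymbol z}$ is nondecreasing and equals the mean of $\boldsymbol z$ on each block. It is thus the average of all within-block permutations of $\boldsymbol z$. Summation by parts gives the first claim:
$$\langle\bar{\boldsymbol z}-\boldsymbol z,\boldsymbol h\rangle=\sum_{k=1}^{m-1}(S_k-\bar S_k)(h_{k+1}-h_k)\ge0.$$

Let $\boldsymbol r'$ be obtained from $\boldsymbol\rho$ by reversing each block. Both $\boldsymbol\rho+\boldsymbol r'$ and $\bar{\boldsymbol z}$ are constant on blocks, so
$$2\sigma(\bar{\boldsymbol z})=2\langle\bar{\boldsymbol z},\boldsymbol\rho\rangle=\langle\bar{\boldsymbol z},\boldsymbol\rho+\boldsymbol r'\rangle=\langle\boldsymbol z,\boldsymbol\rho+\boldsymbol r'\rangle\le\langle\boldsymbol z,\boldsymbol\rho\rangle+\sigma(\boldsymbol z).$$
This is the second claim. $\square$

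### 3.3. Regret Bounds for the Rank Loss

With $\tilde y_i=2y_i-1$, the losses of Dembczyński et al. (2012) are
$$\ell_{\exp}(\boldsymbol y,\boldsymbol h)=w(\boldsymbol y)\sum_ie^{-\tilde y_ih_i},\qquad\ell_{\log}(\boldsymbol y,\boldsymbol h)=w(\boldsymbol y)\sum_i\log(1+e^{-\tilde y_ih_i}).$$
Their Theorem 3.2 states, with $w_{\max}=\max_{\boldsymbol y}w(\boldsymbol y)$, that
$$\mathrm{Reg}_{\rm rnk}\le\sqrt{\tfrac38m^3w_{\max}\,\mathrm{Reg}_{\exp}},\qquad\mathrm{Reg}_{\rm rnk}\le\sqrt{\tfrac12m^3w_{\max}\,\mathrm{Reg}_{\log}}.\tag{5}$$
We begin by replacing (5) with the exact bound. Define
$$\gamma_{\exp}(t)=\sqrt{1+t^2}-1,\qquad\gamma_{\log}(t)=\log\cosh t.$$

**Theorem 3.1.** *Let $\ell\in\{\ell_{\exp},\ell_{\log}\}$, let $\bar w=\mathbb E\,w(\boldsymbol Y)$, and put*
$$F_\ell(\varepsilon)=\inf_{\lambda>0}\frac1\lambda\Big(\varepsilon+\bar w\sum_{k=1}^m\gamma_\ell(\lambda\rho_k)\Big).$$
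*Then, for all $\boldsymbol h$ and $P$,*
$$\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P)\le F_\ell\big(\mathrm{Reg}_\ell(\boldsymbol h,P)\big)\le\sqrt{\tfrac16m(m^2-1)\,\bar w\,\mathrm{Reg}_\ell(\boldsymbol h,P)}.\tag{6}$$
*For constant weights, every $m$ and every $\varepsilon>0$, the supremum of $\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P)$ subject to $\mathrm{Reg}_\ell(\boldsymbol h,P)\le\varepsilon$ equals $F_\ell(\varepsilon)$. The constant on the right of (6) is also optimal.*

*Proof.* Write $\gamma=\gamma_\ell$. Its second derivative is $(1+t^2)^{-3/2}$ or $\cosh^{-2}t$. Hence Lemma 3.1 applies, and $\gamma(t)\le t^2/2$.

Fix $x$ with $W>0$, since otherwise both conditional regrets vanish. Put $\theta_i=2\Delta_i/W-1$. Let $v_i=\sinh h_i$ for the exponential loss and $v_i=h_i/2$ for the logistic loss. The conditional risk of label $i$ is $W(c+\gamma(v_i)-\theta_iv_i)$, with $c=1$ and $c=\log2$, respectively. In terms of the convex conjugate $\gamma^*$,
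$$\mathrm{Reg}_\ell(\boldsymbol h,P\,|\,x)=W\sum_i\big(\gamma(v_i)-\theta_iv_i+\gamma^*(\theta_i)\big).\tag{7}$$

Take $\boldsymbol r$ as in (3), and note that it is also compatible with $\boldsymbol v$. Take $\boldsymbol r'$ compatible with $\boldsymbol\Delta$. The right-hand side of (3) is then $\frac W2\langle\boldsymbol\theta,\boldsymbol r'-\boldsymbol r\rangle$. In (7), use $\gamma^*(\theta_i)\ge\theta_it-\gamma(t)$ at $t=v_i+\frac\lambda2(r_i'-r_i)$, and apply Lemma 3.1:
$$\mathrm{Reg}_\ell(\boldsymbol h,P\,|\,x)\ge\lambda\,\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P\,|\,x)-W\sum_k\gamma(\lambda\rho_k).$$
Averaging over $x$ and optimizing $\lambda$ gives the first inequality in (6). The second follows from $\gamma(t)\le t^2/2$ and $\sum_k\rho_k^2=m(m^2-1)/12$.

For sharpness, let $w\equiv\bar w$. Take a single instance and independent labels with $\theta_k=\gamma'(\lambda\rho_k)$. For every $\delta>0$, the prediction $\boldsymbol h=-\delta\boldsymbol\rho$ has rank regret
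$$R(\lambda)=\bar w\sum_k\rho_k\gamma'(\lambda\rho_k).$$
As $\delta\downarrow0$, its surrogate regret tends to
$$\varepsilon(\lambda)=\bar w\sum_k\gamma^*(\theta_k)=\lambda R(\lambda)-\bar w\sum_k\gamma(\lambda\rho_k).$$
In particular, $R(\lambda)\ge F_\ell(\varepsilon(\lambda))$. The supremum in the theorem is at least $R(\lambda)$ whenever $\varepsilon(\lambda)<\varepsilon$.

The function $\varepsilon(\cdot)$ is continuous and increases strictly from zero. If $\varepsilon=\varepsilon(\lambda_0)$, let $\lambda\uparrow\lambda_0$. Otherwise $\varepsilon>\varepsilon(\lambda)$ for all $\lambda$, and we let $\lambda\to\infty$. Then $R(\lambda)\to\bar w\sum_k|\rho_k|$, which is at least $F_\ell(\varepsilon)$ because $\gamma(t)\le|t|$. Finally, $R(\lambda)^2/\varepsilon(\lambda)\to2\bar w\sum_k\rho_k^2$ as $\lambda\downarrow0$, which proves the last claim. $\square$

Compared with (5), the constants are smaller by factors exceeding $3/2$ and $\sqrt3$, and the mean weight replaces the largest one.

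For the normalized rank loss, the constant in (6) can still be of order $m$. This is a property of the two losses themselves. Let $m$ be even. With probability $\frac12$, let the only relevant label be uniform on the first half of the labels. Otherwise, let the only irrelevant label be uniform on the second half. Then $W=1/(m-1)$ and $\theta_i=\pm2/m$. The prediction $\boldsymbol h=\boldsymbol0$ has rank regret $mW/4$. By (7) and $\gamma^*(\theta)\le\theta^2$ on $[-1,1]$, its surrogate regret is at most $4W/m$. Hence
$$\mathrm{Reg}_{\rm rnk}\ge\tfrac m8\sqrt{\mathrm{Reg}_\ell}.$$

A different univariate loss avoids this growth. With $\beta=B/m$ and scores in $[-1,1]$, define the following relative of the spherical scoring rule:
$$\ell_{\rm sph}(\boldsymbol y,\boldsymbol h)=\sum_{i=1}^m\Big(\sqrt{u_i(\boldsymbol y)^2+\beta^2}-u_i(\boldsymbol y)h_i-\beta\sqrt{1-h_i^2}\Big).$$
Its minimization again splits into $m$ independent convex problems.

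**Theorem 3.2.** *The loss $\ell_{\rm sph}$ takes values in $[0,5B]$. For all $P$ and all $\boldsymbol h:\mathcal X\to[-1,1]^m$,*
$$\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P)\le\sqrt{54B\,\mathrm{Reg}_{\rm sph}(\boldsymbol h,P)}.$$

*Proof.* Each summand is nonnegative by the Cauchy–Schwarz inequality and is at most $2|u_i|+\beta$. This gives the range.

Fix $x$. Write $(\beta,\mu_i)=N_i(\cos\alpha_i,\sin\alpha_i)$ and $h_i=\sin\tau_i$, with $N_i>0$ and all angles in $[-\frac\pi2,\frac\pi2]$. Let $c(t)=2\sin(\min\{t,\pi\}/2)$ and $c_i=c(|\alpha_i-\tau_i|)$. Then
$$\mathrm{Reg}_{\rm sph}(\boldsymbol h,P\,|\,x)=\sum_iN_i\big(1-\cos(\alpha_i-\tau_i)\big)=\tfrac12\sum_iN_ic_i^2,$$
$$B(\Delta_i-\Delta_j)=\beta(\mu_i-\mu_j)=N_iN_j\sin(\alpha_i-\alpha_j).$$

If $(i,j)$ contributes to (2), then $\alpha_i>\alpha_j$ and $\tau_i\le\tau_j$. Hence $\alpha_i-\alpha_j\le|\alpha_i-\tau_i|+|\alpha_j-\tau_j|$. The function $c$ is nondecreasing and concave on $[0,\infty)$ with $c(0)=0$, so it is subadditive. Therefore
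$$\sin(\alpha_i-\alpha_j)\le c(\alpha_i-\alpha_j)\le c_i+c_j.$$
Put $N=\sum_iN_i\le m\beta+\|\boldsymbol\mu\|_1\le3B$. By (2) and the Cauchy–Schwarz inequality,
$$B\,\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P\,|\,x)\le\sum_{i<j}N_iN_j(c_i+c_j)\le N\sum_iN_ic_i\le N^{3/2}\sqrt{2\,\mathrm{Reg}_{\rm sph}(\boldsymbol h,P\,|\,x)}.$$
Divide by $B$, average over $x$, and apply Jensen's inequality. $\square$

We now remove the square root. Let $h_{(1)}\ge\dots\ge h_{(m)}$ be the sorted scores, and define
$$T(\boldsymbol h)=\max_{1\le k\le m}\Big(\frac{h_{(1)}+\dots+h_{(k)}}k-\frac{m-k}m\Big),$$
$$\ell_{\rm lin}(\boldsymbol y,\boldsymbol h)=b(\boldsymbol y)-\langle\boldsymbol u(\boldsymbol y),\boldsymbol h\rangle+B\big(T(\boldsymbol h)+T(-\boldsymbol h)\big).\tag{8}$$
For the normalized rank loss and nonconstant $\boldsymbol y$, the inner product is the mean score of the relevant labels minus that of the irrelevant ones. The penalty does not depend on $\boldsymbol y$. One sort yields both the loss and a subgradient, in $O(m\log m)$ time.

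We also define a smooth variant $\ell_{\rm sm}$. It replaces the penalty in (8) by $\frac12\operatorname{dist}(\boldsymbol h,K)^2$, where the distance is Euclidean and $K$ is the convex hull of the scaled rank vectors $2\boldsymbol r/m$. This loss is convex and has a 1-Lipschitz gradient. The projection onto $K$ also takes $O(m\log m)$ time (Blondel et al., 2020).

**Theorem 3.3.** *For $\ell\in\{\ell_{\rm lin},\ell_{\rm sm}\}$, all weights, all $P$ and all $\boldsymbol h:\mathcal X\to\mathbb R^m$,*
$$\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P)\le\mathrm{Reg}_\ell(\boldsymbol h,P).\tag{9}$$
*Moreover, $\ell_{\rm lin}$ is convex and $4B$-Lipschitz in $\boldsymbol h$ for the maximum norm. It satisfies $\ell_{\rm lin}\ge\ell_{\rm rnk}$ and $L^*_{\rm lin}(P)=2L^*_{\rm rnk}(P)$.*

*Proof.* The plan is to bound the penalty from below by a linear function for each $\boldsymbol z\in Z$, and then to choose the pooled vector of Lemma 3.2. Let $\Psi$ denote the penalty. Put $\Omega=0$ for $\ell_{\rm lin}$ and $\Omega(\boldsymbol z)=\frac12\|\boldsymbol z\|_2^2$ for $\ell_{\rm sm}$. We claim that, for every $\boldsymbol z\in Z$,
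$$\Psi(\boldsymbol h)\ge\langle\boldsymbol z,\boldsymbol h\rangle-\tfrac2m\sigma(\boldsymbol z)-\Omega(\boldsymbol z)\quad\text{for all }\boldsymbol h,\text{ with equality for some }\boldsymbol h.\tag{10}$$

Consider $\ell_{\rm lin}$ first. For a vector $\boldsymbol a\ge\boldsymbol0$ with level sets $A_t=\{i:a_i>t\}$,
$$\langle\boldsymbol a,\boldsymbol h\rangle-\tfrac2m\sigma(\boldsymbol a)=\int_0^\infty\Big(\sum_{i\in A_t}h_i-\frac{|A_t|(m-|A_t|)}m\Big)dt\le\|\boldsymbol a\|_1T(\boldsymbol h).$$
Split $\boldsymbol z=\boldsymbol z^+-\boldsymbol z^-$ into positive and negative parts. Then $\sigma(\boldsymbol z)=\sigma(\boldsymbol z^+)+\sigma(\boldsymbol z^-)$ and $\|\boldsymbol z^+\|_1=\|\boldsymbol z^-\|_1\le B$. Taking $k=m$ shows that $T(\boldsymbol h)+T(-\boldsymbol h)\ge0$. Adding the last display for $(\boldsymbol z^+,\boldsymbol h)$ and $(\boldsymbol z^-,-\boldsymbol h)$ therefore gives the inequality in (10). For equality, take $\boldsymbol h=2\boldsymbol r/m$ with $\boldsymbol r$ compatible with $\boldsymbol z$. Both sides vanish, because the $k$ largest ranks have mean $(m-k)/2$.

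For $\ell_{\rm sm}$, let $\boldsymbol\pi\in K$ be the projection of $\boldsymbol h$. Then $\Psi(\boldsymbol h)\ge\langle\boldsymbol z,\boldsymbol h-\boldsymbol\pi\rangle-\Omega(\boldsymbol z)$ and $\langle\boldsymbol z,\boldsymbol\pi\rangle\le\frac2m\sigma(\boldsymbol z)$, which gives the inequality. At $\boldsymbol h=\boldsymbol z+2\boldsymbol r/m$, with $\boldsymbol r$ as before, the right-hand side of (10) equals $\Omega(\boldsymbol z)$ and $\Psi(\boldsymbol h)\le\Omega(\boldsymbol z)$. This proves (10).

Now fix $x$. By (10) at $\boldsymbol z=\boldsymbol\mu$,
$$L_\ell^*(P\,|\,x)=\mathbb E[b(\boldsymbol Y)\,|\,x]-\tfrac2m\sigma(\boldsymbol\mu)-\Omega(\boldsymbol\mu).\tag{11}$$
Take $\boldsymbol r$ as in (3), and let $\bar{\boldsymbol\mu}$ be given by Lemma 3.2. By convexity and permutation invariance, $\bar{\boldsymbol\mu}\in Z$ and $\Omega(\bar{\boldsymbol\mu})\le\Omega(\boldsymbol\mu)$. Using (10) at $\boldsymbol z=\bar{\boldsymbol\mu}$ and then Lemma 3.2, we get
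$$\begin{aligned}\mathrm{Reg}_\ell(\boldsymbol h,P\,|\,x)&=\Psi(\boldsymbol h)-\langle\boldsymbol\mu,\boldsymbol h\rangle+\tfrac2m\sigma(\boldsymbol\mu)+\Omega(\boldsymbol\mu)\\&\ge\langle\bar{\boldsymbol\mu}-\boldsymbol\mu,\boldsymbol h\rangle+\tfrac2m\big(\sigma(\boldsymbol\mu)-\sigma(\bar{\boldsymbol\mu})\big)\\&\ge\tfrac1m\big(\sigma(\boldsymbol\mu)-\langle\boldsymbol\mu,\boldsymbol r\rangle\big)=\sigma(\boldsymbol\Delta)-\langle\boldsymbol\Delta,\boldsymbol r\rangle.\end{aligned}$$
By (3), averaging over $x$ proves (9).

Comparing (11) with (1) gives $L^*_{\rm lin}=2L^*_{\rm rnk}$. For a point mass both Bayes risks are zero, so (9) gives $\ell_{\rm lin}\ge\ell_{\rm rnk}$. Finally, $T$ is a maximum of shifted averages over nonempty sets of labels, so it is convex and 1-Lipschitz for the maximum norm. Together with $\|\boldsymbol u(\boldsymbol y)\|_1\le2B$, this proves the remaining claims. $\square$

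The constant in a linear bound can always be lowered by scaling the loss up. The identity $L^*_{\rm lin}=2L^*_{\rm rnk}$ fixes the scale, and its factor two is optimal. To see this, let $\ell\ge0$ be any finite convex loss on $\mathbb R^m$ that satisfies (9). Point masses show that $\ell\ge\ell_{\rm rnk}$. Suppose the unit labelings $\boldsymbol e_1,\boldsymbol e_2$ have positive weight. Let $P$ be supported on them, at a single instance, with $P(\boldsymbol e_1)w(\boldsymbol e_1)=P(\boldsymbol e_2)w(\boldsymbol e_2)=a$. Then $L^*_{\rm rnk}(P)=a$.

Tilt $P$ slightly towards $\boldsymbol e_1$ or towards $\boldsymbol e_2$. By (9), sufficiently accurate minimizers of the two tilted risks have $h_1>h_2$ and $h_1<h_2$, respectively. Since $\ell\ge0$, their risks under $P$ tend to $L^*_\ell(P)$ as the tilt vanishes. By convexity, so does the risk of the point between them with $h_1=h_2$. At such a point, continuity and $\ell\ge\ell_{\rm rnk}$ give $\ell(\boldsymbol e_i,\boldsymbol h)\ge w(\boldsymbol e_i)$ for $i=1,2$. Hence $L_\ell^*(P)\ge2a$.

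### 3.4. Univariate Losses Cannot Beat the Square Root

It remains to ask whether the scores in (8) have to be coupled. In binary classification, the hinge loss has a linear bound, so one might hope for a univariate analogue. Call a surrogate *$d$-separable* if
$$\ell(\boldsymbol y,\boldsymbol f)=\sum_{k=1}^d\phi_k(\boldsymbol y,f_k),$$
where each $\phi_k(\boldsymbol y,\cdot)$ is a convex function from an interval $I_k$ to $[0,\infty)$. Each term may depend on the whole labeling, and no smoothness is assumed. A *decoder* is any map $\operatorname{dec}:\prod_kI_k\to\mathbb R^m$.

**Theorem 3.4.** *Let $w(\boldsymbol y)>0$ for all nonconstant $\boldsymbol y$.*

*(a) Let $\ell$ be $d$-separable with $d<\binom m2$. There is $c>0$ such that, for every decoder and all sufficiently small $\varepsilon>0$, some $P$ and $\boldsymbol f$ satisfy*
$$\mathrm{Reg}_\ell(\boldsymbol f,P)\le\varepsilon\qquad\text{and}\qquad\mathrm{Reg}_{\rm rnk}(\operatorname{dec}\circ\boldsymbol f,P)\ge c\sqrt\varepsilon.$$

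*(b) For $d=\binom m2$, there are a $d$-separable loss and a decoder such that $\mathrm{Reg}_{\rm rnk}(\operatorname{dec}\circ\boldsymbol f,P)\le\mathrm{Reg}_\ell(\boldsymbol f,P)$ for all $\boldsymbol f$ and $P$.*

Part (a) covers all nonnegative convex univariate losses once $m\ge4$. Part (b) is essentially due to Balcan et al. (2008), and is included to show that the threshold is exact.

*Proof.* For (a), the idea is that all $\binom m2$ hyperplanes $\Delta_i=\Delta_j$ meet at a common distribution. Near it, the Bayes risk of each term can bend sharply along at most one of them.

We use a single instance and regard distributions as vectors $p\in\mathbb R^{\mathcal Y}$. Put $g^{ij}_{\boldsymbol y}=w(\boldsymbol y)(y_i-y_j)$, so that $\Delta_i-\Delta_j=\langle p,g^{ij}\rangle$. Choose a distribution $p^\circ$ of full support such that $p^\circ_{\boldsymbol y}w(\boldsymbol y)$ is the same for all nonconstant $\boldsymbol y$. Then $\langle p^\circ,g^{ij}\rangle=0$ for all $i,j$. Let $\kappa=\min_{\boldsymbol y}p^\circ_{\boldsymbol y}$, and let $\|\cdot\|$ be the maximum norm.

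*Step 1: second differences.* Let $G_k(p)=\inf_t\sum_{\boldsymbol y}p_{\boldsymbol y}\phi_k(\boldsymbol y,t)$. We may discard terms for which $I_k$ is a point. We may also replace $I_k$ by its interior, which does not change the infimum of a convex function.

Let $a_k(t)\in\mathbb R^{\mathcal Y}$ be the vector of right derivatives of the functions $\phi_k(\boldsymbol y,\cdot)$. Each coordinate is nondecreasing in $t$. For fixed $t_0\in I_k$, it follows that
$$G_k(p)=\sum_{\boldsymbol y}p_{\boldsymbol y}\phi_k(\boldsymbol y,t_0)-\int_{t>t_0}\langle p,a_k(t)\rangle_-\,dt-\int_{t<t_0}\langle p,a_k(t)\rangle_+\,dt,$$
where $z_\pm=\max\{\pm z,0\}$. The integrals are finite because $\phi_k\ge0$. For either sign, $(z+z')_\pm+(z-z')_\pm-2z_\pm=(|z'|-|z|)_+$. Whenever $p\pm\delta v$ are distributions and $\delta>0$, we thus have
$$2G_k(p)-G_k(p+\delta v)-G_k(p-\delta v)=\int_{I_k}\big(\delta|\langle v,a_k(t)\rangle|-|\langle p,a_k(t)\rangle|\big)_+dt.\tag{12}$$

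*Step 2: each term selects at most one direction.* For $\eta>0$, let
$$J_{k,\eta}=\{t:|\langle p^\circ,a_k(t)\rangle|<\eta\|a_k(t)\|\}.$$
The coordinates of $a_k(t)-a_k(t')$ have a common sign. Hence, for $t,t'\in J_{k,\eta}$,
$$\kappa\|a_k(t)-a_k(t')\|\le|\langle p^\circ,a_k(t)-a_k(t')\rangle|\le\eta\big(\|a_k(t)\|+\|a_k(t')\|\big).$$
On $J_{k,\kappa/3}$, the norms $\|a_k(t)\|$ are therefore positive and within a factor two of each other. Consequently, the nested sets $a_k(J_{k,\eta})$ have diameter $O(\eta)$ as $\eta\downarrow0$.

Call $k$ *active* if none of these sets is empty. In that case their closures shrink to a single vector $n_k\ne0$, and $\langle p^\circ,n_k\rangle=0$. As $p^\circ$ has full support, $n_k$ has both a negative and a positive coordinate.

For active $k$ and small $\eta$, the set $J_{k,\eta}$ is bounded. Indeed, one coordinate of $a_k$ stays below a negative constant on this set. If the set were unbounded above, monotonicity would keep that coordinate below the constant on all of $I_k$, contradicting $\phi_k\ge0$. The positive coordinate bounds the set from below in the same way.

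*Step 3: some pair is missed.* At a unit labeling $\boldsymbol e_l$, the vector $g^{ij}$ is nonzero exactly when $l\in\{i,j\}$. The vectors $g^{ij}$ with $i<j$ are thus pairwise nonproportional. Since $d<\binom m2$, one of them, $g=g^{ij}$, is proportional to no $n_k$.

Let $E=\{\boldsymbol1,g\}^\perp$. If $n_k$ were orthogonal to $E$, it would lie in the span of $\boldsymbol1$ and $g$. The identity $\langle p^\circ,n_k\rangle=0$ would then make it a multiple of $g$. Since $E$ is not a finite union of proper subspaces, there is $q\in E$ with $\langle q,n_k\rangle\ne0$ for all active $k$. Also fix $v\perp\boldsymbol1$ with $\langle v,g\rangle=1$.

By Step 2, we can fix $\eta$ so that every $J_{k,\eta}$ is bounded, possibly empty, and $\langle v,a_k\rangle^2/|\langle q,a_k\rangle|$ is well defined and bounded on it. Choose $s_0>0$ with
$$s_0(\|q\|_1+\|v\|_1)\le\min\{\eta,\kappa\},$$
and put $p_s=p^\circ+sq$. For $|s|\le s_0$ and $0<\delta\le s_0$, the vectors $p_s\pm\delta v$ are distributions.

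At $p=p_s$, the integrand of (12) vanishes for $t\notin J_{k,\eta}$. For $t\in J_{k,\eta}$, it is a triangular function of $s$ with total area $\delta^2\langle v,a_k(t)\rangle^2/|\langle q,a_k(t)\rangle|$. By Tonelli's theorem, the integral of (12) over $|s|\le s_0$ is $O(\delta^2)$. So there is a constant $C$ such that, for each $\delta\le s_0$, some $|s|\le s_0$ makes the sum of (12) over $k$ at most $C\delta^2$.

*Step 4: two nearby distributions.* For this $s$, take $\boldsymbol f$ with surrogate regret at most $\delta^2$ under $p_s$. Risk is linear in the distribution, so the surrogate regrets of $\boldsymbol f$ under $p_s\pm\delta v$ sum to at most $(C+2)\delta^2$. Under these two distributions, $\Delta_i-\Delta_j=\pm\delta$. By (2), the two rank regrets of $\operatorname{dec}(\boldsymbol f)$ sum to at least $\delta$, so one of them is at least $\delta/2$. Setting $\varepsilon=(C+2)\delta^2$ proves (a).

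For (b), use one score $f_{ij}\in[-1,1]$ for each $i<j$, with
$$\phi_{ij}(\boldsymbol y,t)=w(\boldsymbol y)\big(|y_i-y_j|-(y_i-y_j)t\big).$$
Decode by $h_i=\sum_{j>i}f_{ij}-\sum_{j<i}f_{ji}$. Then $\langle\boldsymbol z,\boldsymbol h\rangle\le2\sigma(\boldsymbol z)$ for all $\boldsymbol z$, and the conditional surrogate regret is $2\sigma(\boldsymbol\Delta)-\langle\boldsymbol\Delta,\boldsymbol h\rangle$. By Lemma 3.2 and (3), this is at least
$$2\sigma(\boldsymbol\Delta)-2\sigma(\bar{\boldsymbol\Delta})\ge\mathrm{Reg}_{\rm rnk}(\boldsymbol h,P\,|\,x).\qquad\square$$

## 4. Relationship to Prior Work

This section sets our results beside the closest earlier ones and identifies the ideas we have borrowed.

Dembczyński et al. (2012) derive (5) from a bound for bipartite ranking (Kotłowski et al., 2011), which Agarwal (2014) extended to strongly proper losses. Square-root bounds for measures that are linear in a function of the ranks were given by Ravikumar et al. (2011) and Calauzènes et al. (2013). A Cauchy–Schwarz argument of their kind, applied to (3), suffices for the right-most bound in (6). The contribution of Theorem 3.1 is the exact function $F_\ell$, which requires Lemma 3.1. For these two losses, it is the ranking counterpart of the tight transform of Bartlett et al. (2006) for binary classification.

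The form "linear term plus a penalty on the scores", shared by our new losses, goes back to Duchi et al. (2010). Gao & Zhou (2011) proved consistency of such a loss in MLC. Theorem 3.2 depends on centering the labels, which bounds $\|\boldsymbol\mu\|_1$, and on a penalty adapted to that bound. Mao et al. (2024) give square-root bounds free of $m$ for losses on predicted label *subsets*, but their framework explicitly excludes the rank loss.

Obtaining a surrogate from the convex conjugate of the negative Bayes risk is also a known device (Fathony et al., 2016; Finocchiaro et al., 2019; Nowak-Vila et al., 2020). By (10), $\ell_{\rm lin}$ is of this type. Frongillo & Waggoner (2021) show that every consistent polyhedral surrogate has a linear bound, with a problem-dependent constant. Nowak-Vila et al. (2020) give explicit constants for symmetric losses, equal to the number of items for permutations under the Hamming loss.

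Up to scaling and an additive term, $\ell_{\rm sm}$ is the convolutional Fenchel–Young loss of Cao et al. (2025) with a quadratic negentropy. They predict from a distribution over outputs, which here are permutations. Their deterministic rule has a constant that grows with the affine dimension of the loss, here of order $m$, and they avoid this factor by predicting at random. Theorem 3.3 shows that sorting the raw scores already gives a constant free of $m$. Mohri & Zhong (2026) also obtain smooth surrogates with linear bounds. Their structured losses are sums over the output space, which here has $m!$ elements.

The closest linear bound specific to ranking is that of Balcan et al. (2008). They prove that ordering by number of wins at most doubles the regret of a pairwise classifier. Lemma 3.2 expresses the same phenomenon, and the proof of Theorem 3.4(b) shows the connection. Because the lemma holds for arbitrary score vectors, it lets us replace their $\binom m2$ pairwise predictions by $m$ unconstrained scores.

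Finally, the square-root lower bound of Frongillo & Waggoner (2021) assumes local smoothness and strong convexity, so it leaves hinge-like losses open. Theorem 3.4(a) assumes neither and derives the obstruction from separability alone. We are not aware of an earlier lower bound of this kind.

## 5. Finite-Sample Consequences

Theorem 3.3 passes the convergence rate of convex optimization to the rank loss unchanged. Let $\Phi$ be a feature map with $\|\Phi(x)\|_2\le Q$, and let
$$\mathcal H=\{x\mapsto\Theta\Phi(x):\|\Theta\|_F\le\Lambda\}.$$
For a convex $G$-Lipschitz loss on a ball of radius $\Lambda$, averaged projected stochastic subgradient descent on $n$ independent examples has expected excess risk at most $G\Lambda/\sqrt n$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14). For $\ell_{\rm lin}$ we may take $G=4BQ$. By (9), the output $\hat{\boldsymbol h}$ satisfies
$$\mathbb E\,\mathrm{Reg}_{\rm rnk}(\hat{\boldsymbol h},P)\le\inf_{\boldsymbol h\in\mathcal H}\mathrm{Reg}_{\rm lin}(\boldsymbol h,P)+\frac{4BQ\Lambda}{\sqrt n}.$$
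For the normalized rank loss, $m$ does not appear in the last term. The radius $\Lambda$ needed to make the first term small may still depend on $m$.

This bears on the trade-off described by Wu et al. (2021). In their analysis, the consistent univariate loss is multiplied by $m$ so that it dominates the normalized rank loss. Its Euclidean Lipschitz constant is then of order $\sqrt m$. Their reweighted loss dominates the rank loss with a bounded Lipschitz constant, but is inconsistent. The loss $\ell_{\rm lin}$ is consistent, dominates the normalized rank loss, and has Lipschitz constant at most four.

## 6. Conclusions

We determined the exact worst-case regret bound for the univariate exponential and logistic losses in multilabel ranking. We then gave a univariate loss whose constant for the normalized rank loss is independent of the number of labels. A further loss on the same $m$ scores has a regret that dominates the rank regret itself.

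The results also show the cost of training the labels independently. For $m\ge4$, every convex univariate loss is limited to the square-root rate, whereas a single shared penalty, computed by sorting, gives the linear rate. We have not run experiments, and how the new losses compare on restricted model classes remains to be tested.
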